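# Variation Regularization in Wasserstein Distributionally Robust Optimization: A Short Proof

Claude

*Autonomous unpublished manuscript*

Wasserstein distributionally robust optimization (DRO) with a small radius behaves like empirical risk minimization with a gradient penalty. Gao, Chen and Kleywegt proved this uniformly over families of piecewise smooth, possibly non-convex losses. Their proof uses strong duality, a separate analysis of smooth losses, three ranges of the Wasserstein order, and chaining. We give a short proof that needs none of these. The deterministic estimates follow from one pointwise expansion and the inequalities of Young and Hölder. Both probabilistic estimates follow from one random split of the sample. The argument allows every small radius, permits sample points at which the loss is not differentiable, and replaces the entropy integral by a covering number at a single scale.

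## 1. Introduction

Given a family $\mathcal F$ of losses and the empirical distribution $\mathbb P_n$ of $n$ observations, Wasserstein DRO selects a loss by solving

$$\min_{f\in\mathcal F}\ \sup_{\mathbb P:\,W_p(\mathbb P,\mathbb P_n)\le\rho}\mathbb E_{\mathbb P}[f].\tag{P}$$

The main theorem of Gao, Chen and Kleywegt [6, Theorem 1] compares (P), for $p\in(1,\infty]$, with the variation regularization problem

$$\min_{f\in\mathcal F}\ \mathbb E_{\mathbb P_n}[f]+\rho\,\mathcal V(f),\tag{V}$$

where $\mathcal V(f)$ is an empirical norm of the gradient. The two objectives differ by a term of order $\rho^{2\wedge p}$, plus a term that counts the observations near the kinks of $f$. The latter is bounded with high probability, uniformly in $f$.

For smooth losses, such a comparison follows from Taylor's formula and Hölder's inequality. Kinks are harder. When $p<\infty$, the adversary can carry a little mass a long way, across a kink that is far from every observation. One has to show that this does not pay.

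In this paper we prove all three parts of the theorem in the following steps.

(I) We expand the largest increase of $f$ on a ball by comparing two difference quotients (Lemma 1). One computation covers smooth and non-smooth losses and all orders $p$. Averaging it over the sample proves the case $p=\infty$.

(II) For $p<\infty$, we call a move *long* if it exceeds both a fixed multiple of $\rho$ and the distance to the kinks. A single inequality shows that the gain from a long move is covered by the transport term in Young's inequality, which gives the upper bound. The same inequality shows that the extremal move in Hölder's inequality is never long, which gives the lower bound.

(III) We choose the loss whose kinks are near the most points in a random half of the sample, and evaluate it on the other half (Lemma 2). This reduces both probabilistic bounds to a binomial variable.

The only non-elementary result we cite is McDiarmid's inequality, used once. For comparison, the proof in [6] passes through ten lemmas (Lemma 1, EC.1, EC.2, EC.4, EC.5 and EC.7–EC.11), and also invokes the duality theorem of [7], symmetrization and Dudley's entropy bound.

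A few conventions used in that proof are missing from the printed statement, which is false without them. We state them explicitly and give the counterexamples in Appendix A. All numbering and comparisons refer to the arXiv version of [6]. Its separate sandwich theorem for $p=1$ is not treated here.

### 1.1. Related work

For differentiable losses, first-order expansions appear in Bartl et al. [2] and Kwon et al. [9]. Estimating the robust loss directly on a coupling, by Taylor's formula and Hölder's inequality, is standard in that setting; see [2], Shafiee et al. [12], and Kuhn et al. [8, Theorems 8.6 and 8.7]. Our proof carries this approach across the kinks. An and Gao [1] use variation regularization to derive generalization bounds for piecewise Hölder smooth losses. Chu [5] bounds the robust loss of non-smooth functions without duality. For finite $p$, the upper bound there depends on the largest growth rate in the sample, so it does not identify the variation.

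From [6] we keep the growth function $G_f$, the form of its expansion, and the perturbation used for the lower bound. The weight in our Young inequality is the dual multiplier chosen in [6, Lemma EC.9]. Our distinction between long and short moves replaces the localization of dual maximizers in that lemma and the next.

Step (III) combines familiar ideas from learning theory. Comparing two halves of a sample underlies the maximal discrepancy of Bartlett et al. [3], and optimizers on half-samples are used by Syrgkanis [13]. Averaging hold-out estimates by Jensen's inequality appears in Blum et al. [4]. Our maximal inequality with negative drift is the finite-class bound for offset Rademacher processes of Liang et al. [10]; see also [14] for classes of sets.

Section 2 fixes notation. Section 3 states the theorem, the two lemmas and the extension to metric spaces. Section 4 gives an application and Section 5 concludes. Complete proofs follow Appendix A.

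## 2. Wasserstein Distributionally Robust Optimization

Let $p\in(1,\infty]$ and $1/p+1/q=1$. Except in Section 3.3, $\mathcal Z$ is a Banach space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The distance $W_p(\mathbb P,\mathbb Q)$ is the infimum of the $\mathcal L^p$-norm of $\|\tilde z-z\|$ over all couplings of $\tilde z\sim\mathbb P$ and $z\sim\mathbb Q$.

The observations $z_1,\dots,z_n$ are independent with law $\mathbb P_{\rm true}$, and $\mathbb P_n=\frac1n\sum_i\boldsymbol\delta_{z_i}$. For measurability only, we take $\mathbb P_{\rm true}$ to be carried by a separable set. The *Wasserstein regularizer* is

$$\mathcal R_{\mathbb P_n,p}(\rho;f):=\sup\big\{\mathbb E_{\mathbb P}[f]:W_p(\mathbb P,\mathbb P_n)\le\rho\big\}-\mathbb E_{\mathbb P_n}[f].$$

**Notation.** We write $\|\cdot\|_{\mathbb Q,r}$ for the $\mathcal L^r(\mathbb Q)$-norm, $\wedge$ and $\vee$ for minimum and maximum, and $a_+=a\vee0$. With independent uniform signs $\sigma_i$, the Rademacher complexity of a class $\mathcal H$ is

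$$\mathfrak R_n(\mathcal H):=\mathbb E_\sigma\sup_{\varphi\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_i\varphi(z_i).$$

The least size of an $r$-cover of $\mathcal H$ in the empirical $\mathcal L^2$-norm is $\mathcal N(r;\mathcal H,\|\cdot\|_{\mathbb P_n,2})$. Expectation over the sample is $\mathbb E_\otimes$.

## 3. The Variation Regularization Theorem

### 3.1. Variation

**Definition 1 (Growth, slope and variation [6]).** For $\delta\ge0$ and $z\in\mathcal Z$, let

$$G_f(\delta,z):=\sup_{\|\tilde z-z\|\le\delta}f(\tilde z)-f(z),\qquad |\partial f|(z):=\limsup_{\delta\downarrow0}\frac{G_f(\delta,z)}{\delta}.$$

The variation of $f$ under $\mathbb Q$ is $\mathcal V_{\mathbb Q,q}(f):=\|\,|\partial f|\,\|_{\mathbb Q,q}$. ◇

Equivalently, $|\partial f|(z)=\limsup_{\tilde z\to z}(f(\tilde z)-f(z))_+/\|\tilde z-z\|$. This equals $\|\nabla f(z)\|_*$ wherever $f$ is differentiable. Thus $\mathcal V_{\mathbb P_n,q}(f)$ is the empirical gradient norm whenever that norm is defined.

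### 3.2. $p$-Wasserstein DRO ($p>1$)

We number the assumptions as in [6].

**Assumption 1 (Piecewise smoothness).** *Each $f\in\mathcal F$ is continuous, and is differentiable on the interior of each piece of a finite partition $\{\mathcal Z_{f,k}\}_k$ of $\mathcal Z$. There is a function $H\ge0$, bounded if $p\le2$, and for each $\epsilon>0$ a number $\delta_\epsilon>0$, both independent of $f$, such that*

$$\|\nabla f(x)-\nabla f(z)\|_*\le(H(z)+\epsilon)\|x-z\|\tag{S}$$

*whenever $x,z$ are interior to the same piece and $\|x-z\|\le\delta_\epsilon$. The set of kinks*

$$\mathcal D_f:=\bigcup_{j\ne k}\operatorname{cl}(\mathcal Z_{f,j})\cap\operatorname{cl}(\mathcal Z_{f,k})$$

*is $\mathbb P_{\rm true}$-null.*

Let $d_f(z)$ be the distance from $z$ to $\mathcal D_f$, with $d_f\equiv\infty$ if $\mathcal D_f=\varnothing$.

Piecewise smoothness is understood to include that $f$ can be recovered by integrating its gradient. The proof in [6] does this along every segment, and we need less. Call a segment *regular* if it meets $\mathcal D_f$ in a set of length zero and $f$ is absolutely continuous on it. As part of Assumption 1, we ask that the endpoint pairs of regular segments be dense in $\mathcal Z\times\mathcal Z$. This holds, for example, for locally Lipschitz $f$ on $\mathbb R^m$ with $\mathcal D_f$ Lebesgue-null.

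**Assumption 2 (Growth and jump of the gradient).** *There are $M,L\ge0$ and $\delta_0>0$ such that, for all $f\in\mathcal F$ and $x,y\notin\mathcal D_f$,*

$$\|\nabla f(x)-\nabla f(y)\|_*\le\begin{cases}M+L\|x-y\|^{p-1},&\text{if }p<\infty,\\ M,&\text{if }p=\infty\text{ and }\|x-y\|<\delta_0.\end{cases}$$

**Assumption 3 (Bounded density).** *There are $C_0,r_0>0$ such that $\mathbb P_{\rm true}\{d_f<r\}\le C_0r$ for all $f\in\mathcal F$ and $0<r<r_0$.*

**Assumption 4 (Normalized gradient).** *Let $p<\infty$ and $v_f:=\mathcal V_{\mathbb P_{\rm true},q}(f)$. There are $c_1,c_2,c_3>0$ such that, for all $f\in\mathcal F$ with $\mathcal D_f\ne\varnothing$ and all $z\notin\mathcal D_f$,*

$$c_3v_f\le\|\nabla f(z)\|_*\le v_f\big(c_1+c_2d_f(z)^{p-1}\big).$$

Our first lemma contains all the calculus in the proof.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Fix $\epsilon>0$, and put $h:=\frac12(H+\epsilon)1\{p>2\}$.*

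(I) *If $p<\infty$, there is a constant $L_1$ such that, for all $f\in\mathcal F$, $z\in\mathcal Z$ and $\delta\ge0$,*

$$\big|G_f(\delta,z)-\delta|\partial f|(z)\big|\le h(z)\delta^2+L_1\delta^p+M(\delta-d_f(z))_+.\tag{1}$$

*If $p=\infty$, there is $\delta_1>0$ such that (1) holds for $\delta<\delta_1$, without the term $L_1\delta^p$.*

(II) *If Assumption 4 also holds and $\delta>d_f(z)$, then*

$$\frac{G_f(\delta,z)}{\delta}\vee|\partial f|(z)\le v_f\big(c_1+c_2(2\delta)^{p-1}\big).\tag{2}$$

The second lemma counts observations near the kinks. Define

$$\mathcal I_\rho:=\{1\{d_f<\rho\}:f\in\mathcal F,\ \mathcal D_f\neq\varnothing\},\qquad\mathcal E:=\{d_f:f\in\mathcal F,\ \mathcal D_f\ne\varnothing\},$$

and abbreviate $N(r):=\mathcal N(r;\mathcal E,\|\cdot\|_{\mathbb P_n,2})$. If these classes are empty, we read $\mathfrak R_n$ and $\log N$ as zero.

**Lemma 2.** *Suppose $\mathbb P_{\rm true}\{d_f<3\rho\}\le\mu$ for all $f\in\mathcal F$, and let $k:=\max_f|\{i:d_f(z_i)<\rho\}|$. There is a function $U\ge0$ of the sample with*

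$$\mathbb E_\otimes[U]\le n\mu,\qquad\mathbb E_\otimes[e^{8U}]\le\exp(e^8n\mu),$$

*such that, for every sample and every $\tau>0$,*

$$k\le2U+2n\mathfrak R_n(\mathcal I_\rho),\qquad k\le4U+4n\tau^2+6\log N(\tau\rho).\tag{3}$$

We can now state the theorem. Its constants do not depend on $f$, $n$, $t$ or the sample.

**Theorem 1 (Gao, Chen and Kleywegt).**

(I) *Let $p=\infty$ and $\epsilon>0$. Under Assumptions 1 and 2, there is $\bar\rho>0$ such that, for $0<\rho<\bar\rho$ and $f\in\mathcal F$,*

$$\big|\mathcal R_{\mathbb P_n,\infty}(\rho;f)-\rho\mathcal V_{\mathbb P_n,1}(f)\big|\le\tfrac12\rho^2\big(\|H\|_{\mathbb P_n,1}+\epsilon\big)+M\,\mathbb E_{\mathbb P_n}[(\rho-d_f)_+].$$

(II) *Let $1<p<\infty$. Under Assumptions 1, 2 and 4, there are $\bar\rho,C_1,C_2>0$ such that, for $0<\rho<\bar\rho$ and $f\in\mathcal F$,*

$$\big|\mathcal R_{\mathbb P_n,p}(\rho;f)-\rho\mathcal V_{\mathbb P_n,q}(f)\big|\le\rho^{2\wedge p}\big(\|H\|_{\mathbb P_n,\frac p{p-2}}1\{p>2\}+C_1\big)+M\,\mathbb E_{\mathbb P_n}[(C_2\rho-d_f)_+].$$

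(III) *Under Assumption 3, there are $\bar\rho,C>0$ such that, for $0<\rho<\bar\rho$ and $t>0$, each of the following holds with probability at least $1-e^{-t}$, simultaneously for all $f\in\mathcal F$:*

$$\mathbb E_{\mathbb P_n}[(\rho-d_f)_+]\le C\rho^2+2\rho\,\mathbb E_\otimes[\mathfrak R_n(\mathcal I_\rho)]+\rho\sqrt{\frac t{2n}},\tag{4}$$

$$\mathbb E_{\mathbb P_n}[(\rho-d_f)_+]\le2C\rho^2+\frac{10\rho}{\sqrt n}\int_0^1\sqrt{\log N(\tau\rho)}\,d\tau+\rho\sqrt{\frac t{2n}}.\tag{5}$$

In [6], the first term of (I) is printed as $\rho^2\|H\|_{\mathbb P_n,1}$, and the proof enlarges $H$ to $H+\epsilon$. Our term is half of the enlarged one, and is at most the printed one whenever $\|H\|_{\mathbb P_n,1}\ge\epsilon$. Part (II) includes the radii $\rho_0/\sqrt n$, $\rho_0<\bar\rho$, considered there. In (5), the constant $10$ replaces $48$.

On the way to (5) we prove a single-scale bound. With probability at least $1-e^{-t}$, for all $f\in\mathcal F$,

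$$\mathbb E_{\mathbb P_n}[(\rho-d_f)_+]\le2C\rho^2+\rho\inf_{\tau>0}\Big\{4\tau^2+\frac{6\log N(\tau\rho)}n\Big\}+\frac{\rho t}{2n}.\tag{6}$$

### 3.3. General Metric Spaces

Let $\mathcal Z$ now be a metric space without isolated points, and read $\|\tilde z-z\|$ as the distance. Each loss is Borel, has finite slope, and comes with a closed set $\mathcal D_f$. As in [6, Section 3.4], the pointwise expansion becomes a hypothesis.

**Corollary 1.** *In this setting, Theorem 1(III) holds unchanged. Suppose that the conclusion of Lemma 1(I) holds for some $h\ge0$, with $h=0$ if $p\le2$, and with $M$ allowed to depend on $f$.*

(I) *If $p=\infty$, Theorem 1(I) holds with first term $\rho^2\|h\|_{\mathbb P_n,1}$.*

(II) *If $p<\infty$, suppose also that $|\partial f|$ satisfies Assumption 4, with the upper bound holding at every point, and that $M\le\kappa v_f$ for a fixed $\kappa$ whenever $\mathcal D_f\neq\varnothing$. Then Theorem 1(II) holds with $h$ in place of $H$.*

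The conditions in (II) are those used in [6, Lemma EC.10]. The lower estimate on $G_f$ in (1) is needed only for $\delta\le n^{1/p}\rho$. Hence, for $p\ge2$ and $\rho=\rho_0/\sqrt n$, the local lower estimate in [6, Assumption 5] suffices. For $p<2$ that assumption needs a correction, given in Appendix A.

## 4. An Application

**Example 1 (Multi-item newsvendor).** On Euclidean $\mathbb R^m$, consider

$$f_\theta(z)=\sum_{j=1}^m a_j(\theta_j-z^{(j)})_++b_j(z^{(j)}-\theta_j)_+,\qquad\theta\in[-B,B]^m,$$

where $a_j,b_j>0$ and each coordinate $z^{(j)}$ has a bounded density.

Assumptions 1 and 2 hold with $H=L=0$ and $M=\|a+b\|_2$. The gradient norm lies between two positive constants, which gives Assumption 4. Since $d_{f_\theta}(z)=\min_j|z^{(j)}-\theta_j|$, Assumption 3 holds and $N(r)\le(1+B/r)^m$. Taking $\tau=n^{-1/2}$ in (6), we obtain, with probability at least $1-e^{-t}$,

$$\sup_\theta\mathbb E_{\mathbb P_n}[(\rho-d_{f_\theta})_+]\le2C\rho^2+\frac\rho n\Big(4+\frac t2+6m\log\big(1+B\sqrt n/\rho\big)\Big).$$

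Up to logarithms, the complexity term is $\rho m/n$, compared with $\rho\sqrt{m/n}$ in [6, Example 5]. ♣

## 5. Conclusion

The variation regularization theorem for piecewise smooth losses can be proved on couplings, much as in the smooth case. The one additional fact needed is that a long move across a kink gains no more than its share of the transport budget. The remaining error counts observations near the kinks, and a random split of the sample controls that count.

## Appendix A: On the Statement of Theorem 1

Like the proof in [6], we take $\delta_\epsilon$ to be uniform over $\mathcal F$. That proof also relies on the following four conventions, none of which can simply be dropped.

1. *$H$ is enlarged by $\epsilon$ in part (I).* Take $f(z)=z-\sin z$, $H(z)=|\sin z|$ and $\mathbb P_{\rm true}=\boldsymbol\delta_0$. The variation and the printed remainder vanish, but the regularizer is $\rho-\sin\rho>0$.

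2. *Points can move in every direction.* Take $\mathcal Z=[0,1]$, $f(z)=z$, $n=1$ and $1-\rho/2<z_1<1$. The regularizer is below $\rho/2$, while the penalty is $\rho$. We therefore state Theorem 1 on the whole space. Corollary 1 applies to subsets on which its hypotheses hold.

3. *The loss is the integral of its gradient.* Take the Cantor function, extended by constants, with the Cantor set and its complement as pieces. Then $H=M=0$. For a single observation in $(-\rho/2,0)$, the variation is zero and the regularizer has order at least $\rho^{\log2/\log3}$.

4. *Assumption 4 also applies when $v_f=0$.* This case is exempted in Section 3 of [6], though not in its Appendix B. Take $f_\theta(z)=(z-\theta)_+$ for $\theta>0$, and $\mathbb P_{\rm true}=\boldsymbol\delta_0$. Given $C_2$, put $c=C_2\vee1$ and $\theta=c\rho$. The variation and the kink term vanish. Yet moving mass $(2c)^{-p}$ to $2\theta$ is feasible and gains $(2c)^{-p}c\rho$.

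Finally, for $p<2$, the lower remainder $\hbar\delta^2$ in the metric hypothesis [6, Assumption 5(III)] should be $\hbar\delta^p$, as in (1). Indeed, $f(z)=-z^2$ satisfies the printed hypothesis. Put one observation at $a=n^{1/p}\rho$ and the others at $0$. Then

$$\rho\mathcal V_{\mathbb P_n,q}(f)-\mathcal R_{\mathbb P_n,p}(\rho;f)\ge a^2/n=a^{2-p}\rho^p,$$

and $a\to\infty$ when $\rho=\rho_0/\sqrt n$.

# Proofs of Statements

## Appendix EC.1: Proofs of the Deterministic Bounds

Fix $f$, and write $G=G_f$, $g=|\partial f|$, $d=d_f$ and $v=v_f$.

### EC.1.1. Proof of Lemma 1

Suppose $\|\nabla f\|_*\le K$ at the points of an open ball outside $\mathcal D_f$. Integrating along regular segments and using continuity, we see that $f$ is $K$-Lipschitz on the closed ball. By Assumption 2, $f$ is therefore locally Lipschitz. If $\delta>d(z)$, then $d\le2\delta$ on the ball of radius $\delta$ about $z$, so Assumption 4 gives part (II).

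For part (I), fix $z$ and set

$$\delta_1:=\delta_\epsilon\wedge1\wedge\tfrac12\delta_0,\qquad L_1:=2^{p-1}L+M\delta_1^{1-p}+(\|H\|_\infty+\epsilon)1\{p\le2\},$$

$$\omega(s):=2h(z)s+L_1s^{p-1}+M1\{s\ge d(z)\}.$$

When $p=\infty$, omit the term with $L_1$ and consider only $s,\delta<\delta_1$.

We claim that, for $x,y\notin\mathcal D_f$ with $\|x-z\|\le s$ and $\|y-z\|\le r\le s$,

$$\|\nabla f(x)-\nabla f(y)\|_*\le\omega(s)+(H(z)+\epsilon)r.\tag{EC.1}$$

Suppose first that $s<d(z)\wedge\delta_1$. The open ball of radius $d(z)$ about $z$ is connected, and the finitely many closures of the pieces are disjoint within it. It therefore lies in one piece. Applying (S) to $(x,z)$ and $(y,z)$ gives the bound $(H(z)+\epsilon)(s+r)$. This implies (EC.1), since $s\le s^{p-1}$ when $p\le2$. Otherwise $s\ge d(z)$ or $s\ge\delta_1$, and (EC.1) follows from Assumption 2 and $\|x-y\|\le2s$.

Now put $Q_\delta(z',u):=(f(z'+\delta u)-f(z'))/\delta$. Take a small $\eta\in(0,\delta)$, and let $\|z'-z\|<\eta$ and $\|u\|<1$. If the segment $[z',z'+\delta u]$ is regular, then (EC.1) with $s=\lambda\delta+2\eta$ and $r=2\eta$ yields

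$$\begin{aligned}|Q_\delta(z',u)-Q_\eta(z',u)|&\le\int_0^1\|\nabla f(z'+\lambda\delta u)-\nabla f(z'+\lambda\eta u)\|_*\,d\lambda\\&\le\frac1\delta\int_{2\eta}^{\delta+2\eta}\omega(s)\,ds+2\eta(H(z)+\epsilon).\end{aligned}$$

By density and continuity, the resulting bound also holds for $z'=z$ and all $\|u\|\le1$. Taking suprema over $u$ gives the same bound for $|G(\delta,z)/\delta-G(\eta,z)/\eta|$. Letting $\eta\downarrow0$, we obtain

$$|G(\delta,z)-\delta g(z)|\le\int_0^\delta\omega(s)\,ds,$$

which implies (1). □

### EC.1.2. Proof of Theorem 1(I) and (II)

Write $\mathcal R=\mathcal R_{\mathbb P_n,p}(\rho;f)$ and $V=\mathcal V_{\mathbb P_n,q}(f)$. Call a random variable $\Delta\ge0$, defined jointly with $z\sim\mathbb P_n$, *feasible* if $\|\Delta\|_p\le\rho$. The definition of $W_p$ has two consequences.

- If $\Delta$ is feasible and is a function of $z$, then $\mathcal R\ge\mathbb E[G(\Delta,z)]$. To see this, move each $z_i$ to a near-maximizer of $f$ within distance $\Delta(z_i)$.
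- If $W_p(\mathbb P,\mathbb P_n)<\rho$, then $\mathbb E_{\mathbb P}[f]-\mathbb E_{\mathbb P_n}[f]\le\mathbb E[G(\Delta,z)]$ for a feasible $\Delta$, namely $\|\tilde z-z\|$ under a suitable coupling.

Our upper bounds on $\mathbb E[G(\Delta,z)]$ will be continuous in $\rho$, so they also bound $\mathcal R$.

*Part (I).* Here feasibility means $\Delta\le\rho$, and $G$ is nondecreasing in its first argument. Take $\bar\rho=\delta_1$ and average (1) at $\delta=\rho$.

*Part (II).* Apply Lemma 1 with $\epsilon=1$. Choose $C_2\ge2$ large and $\bar\rho\le1$ small, so that

$$c_1C_2^{1-p}+c_2(2\bar\rho)^{p-1}\le\frac{c_3}{2p}.\tag{EC.2}$$

Put

$$\alpha:=\rho^2\|h\|_{\mathbb P_n,\frac p{p-2}}1\{p>2\}+L_1\rho^p,\qquad\beta:=M\,\mathbb E_{\mathbb P_n}[(C_2\rho-d)_+].$$

We show that $|\mathcal R-\rho V|\le\alpha+\beta$, which gives the theorem with $C_1=L_1+1$.

By Hölder's inequality, every feasible $\Delta$ satisfies

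$$\mathbb E[g\Delta]\le\rho V,\qquad\mathbb E[h\Delta^2+L_1\Delta^p]\le\alpha.\tag{EC.3}$$

The first bound is attained by the feasible function $\Delta_*:=\rho(g/V)^{q-1}$, which we take to be zero if $V=0$.

Suppose first that $\mathcal D_f=\varnothing$ or $\mathbb P_n(\mathcal D_f)>1/2$. Then $M\,\mathbb E[(\Delta-d)_+]\le\beta$ for every feasible $\Delta$. Indeed, the left side is zero in the first case, and is at most $M\rho\le\beta$ in the second. Both bounds now follow from (1) and (EC.3).

In the remaining case, Assumption 4 gives $V\ge c_3v/2$. We may assume $V>0$, since otherwise $v=0$ and $f$ is constant by (2). Call $\delta$ *long at $z$* if $\delta>d(z)\vee C_2\rho$, and *short* otherwise. For short $\delta$,

$$(\delta-d(z))_+\le(C_2\rho-d(z))_+.\tag{EC.4}$$

For long $\delta$, (2) and (EC.2) give

$$\frac{G(\delta,z)}\delta\vee g(z)\le v\big(c_1C_2^{1-p}+c_2(2\rho)^{p-1}\big)\Big(\frac\delta\rho\Big)^{p-1}\le\frac Vp\Big(\frac\delta\rho\Big)^{p-1}.\tag{EC.5}$$

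For the lower bound, note that $g=V(\Delta_*/\rho)^{p-1}$. Since $p>1$, (EC.5) shows that $\Delta_*$ is never long. Hence (1), (EC.3) and (EC.4) give

$$\mathcal R\ge\mathbb E[G(\Delta_*,z)]\ge\rho V-\alpha-\beta.$$

For the upper bound, we have for every $\delta\ge0$

$$G(\delta,z)\le\rho V\Big[\frac1q\Big(\frac{g(z)}V\Big)^q+\frac1p\Big(\frac\delta\rho\Big)^p\Big]+h(z)\delta^2+L_1\delta^p+M(C_2\rho-d(z))_+.\tag{EC.6}$$

For short $\delta$, this follows from (1), (EC.4) and Young's inequality. For long $\delta$, the second term in the bracket alone suffices, by (EC.5). Now substitute a feasible $\Delta$ and take expectations. The bracket has mean at most $1/q+1/p=1$, so $\mathcal R\le\rho V+\alpha+\beta$. □

## Appendix EC.2: Proofs of the Probabilistic Bounds

Losses with $\mathcal D_f=\varnothing$ contribute nothing, so we discard them and assume that some loss remains.

### EC.2.1. Proof of Lemma 2

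Let $A_f(r):=\{i:d_f(z_i)<r\}$. Let $T:=\{i:\sigma_i=1\}$, where the signs are independent of the sample. Using only $T$ and $(z_i)_{i\in T}$, choose a loss $f_T$ that maximizes $|A_f(\rho)\cap T|$.

This choice can be made measurably. The functions $d_f$ are $1$-Lipschitz, so on a separable set they have a countable subfamily that is dense for pointwise convergence. The inequalities defining $A_f$ are strict, so this subfamily contains a maximizer, and we take the first one.

Put

$$Y_T:=|A_{f_T}(\rho)\cap T|,\qquad U_T:=|A_{f_T}(3\rho)\setminus T|,\qquad U:=\mathbb E_\sigma[U_T].$$

Comparing $f_T$ with a loss that attains $k$ gives

$$\mathbb E_\sigma[Y_T]\ge k/2.\tag{EC.7}$$

Given $T$ and $(z_i)_{i\in T}$, the variable $U_T$ is binomial, with at most $n$ trials and success probability at most $\mu$. Thus $\mathbb E_\otimes[U]\le n\mu$, and Jensen's inequality gives

$$\mathbb E_\otimes[e^{8U}]\le\mathbb E_\sigma\mathbb E_\otimes[e^{8U_T}]\le(1+e^8\mu)^n\le\exp(e^8n\mu).$$

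Next, $Y_T-U_T\le\sum_i\sigma_i1\{d_{f_T}(z_i)<\rho\}$. Averaging over $\sigma$ and using (EC.7) proves the first inequality in (3).

For the second, fix the sample and a $\tau\rho$-cover $\varphi_1,\dots,\varphi_N$ of $\mathcal E$, with $N=N(\tau\rho)$. We may assume $N<\infty$. Let

$$B_j:=\{i:\varphi_j(z_i)<2\rho\},\qquad X_j:=|B_j\cap T|-2|B_j\setminus T|.$$

Choose $j$ with $\|d_{f_T}-\varphi_j\|_{\mathbb P_n,2}\le\tau\rho$. These two functions differ by more than $\rho$ at every index in the disjoint sets $A_{f_T}(\rho)\setminus B_j$ and $B_j\setminus A_{f_T}(3\rho)$. The two sets therefore have at most $n\tau^2$ elements in total, and

$$Y_T-2U_T\le\max_jX_j+2n\tau^2.\tag{EC.8}$$

Since $e^{1/3}+e^{-2/3}<2$, we have

$$\mathbb E_\sigma[e^{X_j/3}]=\Big(\frac{e^{1/3}+e^{-2/3}}2\Big)^{|B_j|}\le1.$$

By Jensen's inequality, $\mathbb E_\sigma[\max_jX_j]\le3\log\sum_j\mathbb E_\sigma[e^{X_j/3}]\le3\log N$. Averaging (EC.8) and using (EC.7) completes the proof. □

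### EC.2.2. Proof of Theorem 1(III)

Take $\bar\rho=r_0/3$ and $C=e^8C_0$, and apply Lemma 2 with $\mu=3C_0\rho$. For all $f$,

$$\mathbb E_{\mathbb P_n}[(\rho-d_f)_+]\le\rho k/n\le\rho.$$

McDiarmid's inequality [11] states the following. If a function of $n$ independent variables changes by at most $1$ when any one variable is changed, then it exceeds its mean by more than $\sqrt{nt/2}$ with probability at most $e^{-t}$. The count $k$ is such a function, and (3) gives

$$\mathbb E_\otimes[k]/n\le2\mu+2\mathbb E_\otimes[\mathfrak R_n(\mathcal I_\rho)].$$

This proves (4).

By Markov's inequality, $8U\le e^8n\mu+t$ with probability at least $1-e^{-t}$. On this event $4U/n\le2C\rho+t/(2n)$, so the second inequality in (3) gives (6).

To deduce (5), let $J$ denote the integral in it. If $J\ge\sqrt n$ or $t\ge2n$, the right side of (5) is at least $\rho$ and there is nothing to prove. Otherwise $t/(2n)\le\sqrt{t/(2n)}$. Since $N$ is nonincreasing, $\log N(\tau\rho)\le J^2/\tau^2$ for $\tau\le1$. Take $\tau^2=J/\sqrt n$, or let $\tau\downarrow0$ if $J=0$. The infimum in (6) is then at most $10J/\sqrt n$, which proves (5). □

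## Appendix EC.3: Proof for Section 3.3

*Proof of Corollary 1.* The linear structure of $\mathcal Z$ was used only to prove Lemma 1. Its first part is now assumed, so only (2) needs a substitute.

Let $p<\infty$ and $\mathcal D_f\ne\varnothing$. If $v=0$, then $M=0$, and (1) and (EC.3) suffice. Otherwise, for $\delta>d(z)$, the hypotheses give

$$\frac{G(\delta,z)-h(z)\delta^2-L_1\delta^p}{\delta}\vee g(z)\le g(z)+M\le v\big(c_1+\kappa+c_2\delta^{p-1}\big).$$

Replace $c_1$ by $c_1+\kappa$ in (EC.2). Then (EC.5) holds with $G-h\delta^2-L_1\delta^p$ in place of $G$. The subtracted terms already appear in (EC.6), so the rest of the proof is unchanged. The lower estimate in (1) is used only at $\Delta_*$, and feasibility gives $\Delta_*\le n^{1/p}\rho$. □
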